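\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Financing an Event:\\ Approximately Optimal Truthful Auctions for a Revenue Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organizer who may never run a deficit can stage a program of cost $T$ only if the sponsors pay at least $T$. We ask how likely this can be made when the $m$ sponsors have independent private values and the auction is universally truthful and ex-post individually rational. Posted prices and clock auctions, we show, can miss the optimal probability by a factor exponential in $m$.

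For arbitrary explicitly given distributions on the nonnegative integers, we give a polynomial-time auction that meets the exact target with probability within a factor $O(\log^3 m\,\log(mT))$ of the optimum. If raising $(1-\eps)T$ suffices, the factor depends only on $\eps$. When individual values are small, we determine the largest target that can be met with probability about $1/k$, for each fixed integer $k$. Asymptotically it equals the revenue of a seller who \emph{sees every value} but may use only $k$ prices per sponsor. The case $k=1$ is Myerson's revenue. As an application, we approximate the optimal universally truthful, deficit-free mechanism for monotone submodular event curation within a factor polylogarithmic in the numbers of agents and the numerical range of the data, with no large-market assumption.
\end{abstract}

\section{Introduction}
Hajiaghayi, Lahaie, Mahdavi and Shin~\cite{HLMS} introduced the problem of curating a self-financing event. The designer hires \emph{plus agents}, such as speakers, with money collected from \emph{minus agents}, such as sponsors. When the budget must balance only on average and distributions are regular, they show that posted prices are optimal for additive utility. To balance the budget in each realization, they either relax to Bayesian incentives and interim participation, or assume that every agent on both sides is small.

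An event built around one expensive speaker does not satisfy this assumption. Half of the speaker's fee buys nothing, so the designer cares about the probability of raising the whole fee. Every general theory of truthful, deficit-free curation therefore contains the following problem: \emph{maximize the probability that a truthful auction raises a given target.} Goldberg and Tang~\cite{GT} solved it for two independent bidders and proved it NP-hard for many. We know of no earlier approximation of the optimal auction for arbitrarily many bidders. Two examples show why expected-revenue reasoning does not provide one.

\paragraph{Example 1: A parity check}
Each of $m$ sponsors has value $1$ or $2$ with equal probability, and the program costs $1.4m$. No truthful auction has expected revenue above $m$, and sequential posted prices meet the target with exponentially small probability. Now offer each sponsor the price in $\{1,2\}$ that, added to the other bids, gives an even number. This is truthful, since nobody's price depends on their own bid. Whenever the values sum to an even number, \emph{every} sponsor pays their full value. The program is financed with probability tending to $1/2$.

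\paragraph{Example 2: Uniform values}
With values uniform on $[0,1]$, the optimal expected revenue is $m/4$. Our results show that, for large $m$, the designer can raise about $m/3$ with probability $1/2$, about $3m/8$ with probability $1/3$, and about $\frac{k}{k+1}\cdot\frac m2$ with probability $1/k$. None of these constants can be improved.

\paragraph{Our model}
Types are independent and payments are nonnegative. We consider distributions over deterministic mechanisms that are dominant-strategy incentive compatible (DSIC) and individually rational (IR), and we compare with the best mechanism in this class. Write $\OPT(T)$ for the optimal probability of raising $T$. The main results are the following.
\begin{enumerate}
\item When all values are small relative to Myerson's revenue, the largest target that can be met with probability $1/k-o(1)$ is asymptotically the revenue of price discrimination with $k$ prices (Theorem~\ref{thm:law}).
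\item For arbitrary explicitly given distributions with integer values, a polynomial-time auction raises an integer target $T$ with probability $\OPT(T)/O(\log^3m\,\log(mT))$ (Theorem~\ref{thm:exact}). Without integrality, one raises $(1-\eps)T$ with probability $\OPT(T)/O(\eps^{-1}\log(2/\eps))$ (Theorem~\ref{thm:slack}).
\item For monotone submodular utility, not necessarily separable, and polynomially bounded discrete data, a polynomial-time mechanism is within a polylogarithmic factor of the best one that never runs a deficit (Theorem~\ref{thm:curation}).
\end{enumerate}
The guarantees in the second item are multiplicative, so they remain meaningful when the program is exponentially unlikely to be affordable.

\subsection{Our Results and Techniques}
Section~\ref{sec:small} generalizes Example~1. Each sponsor gets a \emph{ladder} of $k$ prices. The auction guesses the sum of the sponsors' positions on their ladders modulo $k$, and infers each position from the others. With probability $1/k$ all inferences are correct at once. For the converse, we build ladders from the quantiles of the prices in an arbitrary auction, and show that they dominate its upper revenue tail.

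That converse uses concentration, which is unavailable with large sponsors and too coarse for an exact target. Section~\ref{sec:beyond} replaces it. We grow the ladders greedily. A truthful price is independent of the value it faces, so its expected gain over a ladder is at most the gain of the next greedy rung. This comparison survives weighting by the other sponsors' values, which lets us apply it inside a rare event. A logarithmic potential then shows that an auction can win only about a $1/k$ share of the profiles that need $k$ rungs, up to a logarithmic factor and a slight enlargement of that set. The modular guess wins a comparable share.

Proofs not given in the text are in Appendices~\ref{apd:small} and~\ref{apd:beyond}. Appendix~\ref{apd:free} treats the prior-free questions raised in~\cite{HLMS}. For submodular utility and unrestricted costs, it determines the optimal ratio against a first-best with a slightly reduced budget, when no value exceeds a given multiple of the average.

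\section{Related Work}
\paragraph{Revenue targets}
Besides the results above, Goldberg and Tang~\cite{GT} optimize within simple classes such as sequential posted prices. Proposition~\ref{prop:clock} shows that this class can be exponentially far from optimal. Myerson~\cite{Mye} maximizes expected revenue, and~\cite{SY,BCK} study sellers whose utility is concave in revenue. The revenue from a bounded number of price segments is a familiar quantity in personalized pricing~\cite{EGH}, where the seller has information about each buyer. Our seller has only the bids.

\paragraph{Hat guessing}
Guessing a sum modulo $k$ is a folklore strategy for hat puzzles; see~\cite{BHKL} for such games. Aggarwal et al.~\cite{AFGHIS} connected hat puzzles to truthful auctions in order to derandomize them. They spread the correct guesses evenly over profiles, whereas we concentrate them. Goldberg and Ventre~\cite{GV} obtain a $1/k$ fraction of the total value in expectation on a $k$-point domain, in effect by offering a uniformly random price. The ladder auction has the same marginal prices and correlates them.

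\paragraph{Self-financing and budget-feasible mechanisms}
In budget-feasible procurement~\cite{Sin,CGL} the budget is given, and we use such mechanisms as a black box. The passage from ex-ante to ex-post budgets under dominant strategies in~\cite{BH,HLMS} relies on each payment being a small share of the budget. Theorem~\ref{thm:curation} has a weaker approximation factor but needs no such condition.

\section{Model}
We use the setting of~\cite{HLMS}. There is a set $\cN$ of $n$ plus agents and a set $\cM$ of $m\ge2$ minus agents, also called sponsors. Plus agent $i$ has a private cost $c_i\sim G_i$, and sponsor $j$ has a private value $v_j\sim F_j$ for being admitted. All types are nonnegative and independent. A sponsor's value does not depend on who is hired. Distributions are \emph{explicit} if they have finite support and are listed in the input with rational entries.

\paragraph{Utilities}
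The designer obtains $u(P,Q)$ when $P\subseteq\cN$ is hired and $Q\subseteq\cM$ is excluded. We call $u$ \emph{submodular} if it is a nonnegative, monotone, submodular function of $P\cup Q$. This includes the separable utilities of~\cite{HLMS}. We access $u$ by value queries.

\paragraph{Desiderata}
A deterministic mechanism selects agents, pays $t_i\ge0$ to plus agent $i$, and charges $t_j\ge0$ to sponsor $j$. Its revenue is $\Rev=\sum_{j\in\cM}t_j$. It is DSIC if truthful reporting maximizes each agent's quasilinear payoff for all reports of the others. It is IR if that payoff is always nonnegative, and ex-post budget-balanced (BB) if $\Rev\ge\sum_{i\in\cN}t_i$ at every profile.

A \emph{feasible mechanism} is a distribution over deterministic DSIC, IR, ex-post BB mechanisms. An \emph{auction} is a distribution over deterministic DSIC, IR mechanisms for the sponsors alone. Define
\[
\OPT(T)=\sup_{\text{auctions}}\Pr[\Rev\ge T].
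\]
This is exactly the optimal utility of a feasible mechanism when there is one plus agent with known cost $T$, and $u$ is the indicator of hiring that agent. We use the standard description of auctions by prices.

\begin{lemma}\label{lem:price}
For every auction there are prices $p_j\in[0,\infty]$, each a function of $v_{-j}$ and the auction's coins, such that $t_j\le p_j\one\{v_j\ge p_j\}$. Conversely, offering any such prices is an auction.
\end{lemma}
\begin{proof}
Fix $v_{-j}$ and the coins. By IR, a rejected type pays nothing. By DSIC, all admitted types pay the same amount $p_j$, and by IR their values are at least $p_j$. If no type is admitted, take $p_j=\infty$, with $\infty\cdot0=0$. The converse is immediate.
\end{proof}

\section{Optimal Financing with Small Sponsors}\label{sec:small}
\subsection{The Ladder Auction}
A \emph{ladder} is a finite nonempty set $\Lambda$ of nonnegative prices, called \emph{rungs}. Let $\fl{v}_\Lambda$ be the largest rung that is at most $v$, or $0$ if there is none. The \emph{level} of $v$ is $\lev_\Lambda(v)=\max\{1,|\Lambda\cap[0,v]|\}$. A \emph{window} for sponsor $j$ is a set of consecutive levels of its ladder, which may depend on $v_{-j}$. Unless a window is specified, it consists of all levels.

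\begin{algorithm}[ht]
\caption{Ladder Auction}\label{alg:ladder}
\textbf{Input}: Ladders $\Lambda_j$, windows of at most $k$ levels, bids $v$
\begin{algorithmic}[1]
\STATE Draw $\omega$ uniformly from $\{0,\dots,k-1\}$.
\FOR{each sponsor $j$}
\STATE Look for a level $a$ in $j$'s window with $a+\sum_{j'\ne j}\lev_{\Lambda_{j'}}(v_{j'})\equiv\omega\pmod k$.
\STATE If there is one, offer $j$ the $a$-th smallest rung of $\Lambda_j$. Otherwise exclude $j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ladder}
Algorithm~\ref{alg:ladder} is an auction. At every profile where each sponsor's level lies in its window, the revenue equals $\sum_j\fl{v_j}_{\Lambda_j}$ with probability at least $1/k$.
\end{lemma}
\begin{proof}
A window contains at most one level in each residue class, and the offer to $j$ does not depend on $v_j$. With probability $1/k$, $\omega$ is congruent to the sum of all levels. Each sponsor is then offered the rung at its own level, and pays $\fl{v_j}_{\Lambda_j}$.
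\end{proof}

\subsection{Optimality}
For values in $[0,\delta]$, define the \emph{$k$-price revenue}
\[
R_k=\sum_{j\in\cM}\ \max_{|\Lambda|\le k}\E\,\fl{v_j}_\Lambda .
\]
The maxima exist by upper semicontinuity. Note that $R_1$ is Myerson's revenue, and $R_k$ increases to the expected total value.

\begin{theorem}[The $k$-price law]\label{thm:law}
Suppose all values lie in $[0,\delta]$. Let $k\ge1$ be an integer and $\eps\in(0,1]$.
\begin{enumerate}
\item[(i)] Some auction raises at least $(1-\eps)R_k$ with probability at least $\frac1k\big(1-e^{-\eps^2R_k/(2\delta)}\big)$.
\item[(ii)] If an auction raises at least $T$ with probability at least $\alpha>0$, then
\[
T\le\Big(\eps+\max\Big\{1,\frac1{k\alpha}\Big\}\Big)R_k+\frac\delta\eps\ln\frac1\alpha .
\]
\end{enumerate}
\end{theorem}

Taking $\eps=(\delta/R_1)^{1/3}$ makes the two bounds meet.

\begin{corollary}
Fix $k$, and consider markets with $\delta/R_1\to0$. Some auction raises $(1-o(1))R_k$ with probability at least $1/k-o(1)$. Every target that can be met with probability at least $1/k-o(1)$ is at most $(1+o(1))R_k$.
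\end{corollary}

Familiar formats cannot replace the ladder auction. In a \emph{clock auction}, the designer adaptively raises individual prices. A sponsor leaves for good once its price exceeds its value, and admitted sponsors pay their last accepted price. Adaptive sequential posted prices are a special case.

\begin{proposition}\label{prop:clock}
In Example~1, $\OPT(1.4m)\ge\frac12(1-e^{-m/50})$, whereas every clock auction raises $1.4m$ with probability at most $e^{-2m/25}$.
\end{proposition}

\section{Beyond Small Sponsors}\label{sec:beyond}
We now allow irregular, non-identical distributions and sponsors of any size.

\subsection{Meeting the Exact Target}
\begin{theorem}\label{thm:exact}
For explicit distributions on the nonnegative integers and an integer $T\ge1$, there is a polynomial-time auction with
\[
\Pr[\Rev\ge T]\ \ge\ \frac{\OPT(T)}{O(\log^3m\,\log(mT))}.
\]
\end{theorem}

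\paragraph{Proof overview}
Let $s=\sum_jv_j-T$ be the \emph{surplus}. An auction succeeds exactly when it leaves at most $s$ of the total value uncollected. We guess the scale $w$ of $s$, and the number of rungs per interval of length $w$ that keeps the rounding loss at this scale.

Let $K$ be the power of two with $m\le K<2m$, and fix a power of two $w$ with $1\le w\le mT$. The \emph{cells} of sponsor $j$ are the intervals $[aw,(a+1)w)$, for integers $a$, that meet the support of $F_j$. We define nested ladders $\Lambda_j^0\subseteq\dots\subseteq\Lambda_j^K$, and abbreviate $\fl{v_j}_{\Lambda_j^k}$ to $\fl{v_j}_k$. The ladder $\Lambda_j^0$ consists of the left endpoints of the cells. To obtain $\Lambda_j^{k+1}$, add two rungs to each cell $C$:
\begin{itemize}
\item a support point $p\in C$ maximizing $\E\big[(p-\fl{v_j}_k)^+\one\{v_j\ge p,\ v_j\in C\}\big]$;
\item the point of $C$ whose relative position is the $(k+1)$-st term of $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$.
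\end{itemize}
Define the \emph{losses} $\ell_j^k=v_j-\fl{v_j}_k\in[0,w)$ and $\ell^k=\sum_j\ell_j^k$. They are nonincreasing in $k$. The second kind of rung ensures $\ell^K\le mw/K\le w$. For $q\in\{1,2,4,\dots,K\}$, let
\[
E_{w,q}=\{3w\le s\le9w,\ \ \ell^q\le17w\}.
\]
The first lemma bounds every auction in terms of these events.

\begin{lemma}[Upper bound at one scale]\label{lem:upper}
Every auction satisfies
\[
\Pr[\Rev\ge T,\ 4w\le s<8w]\ \le\ 12\ln(m+1)\sum_{q\in\{1,2,4,\dots,K\}}\frac{\Pr[E_{w,q}]}{q}.
\]
\end{lemma}

The second shows that each term is nearly attainable.

\begin{lemma}[An auction for each term]\label{lem:lower}
For every $w$ and $q$ there is a polynomial-time auction that raises $T$ with probability at least $\Pr[E_{w,q}]/O(q\log m)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Success requires $s\ge0$, and the intervals $[4w,8w)$ cover $[4,4mT]$. Two further auctions handle the remaining profiles. If $s>4mT$, some value exceeds $T$, so posting the price $T$ to everyone succeeds. For $s\in\{0,1,2,3\}$, take the supports as ladders, and let $j$'s window consist of the rungs $r$ with $0\le r+\sum_{j'\ne j}v_{j'}-T\le3$. By Lemma~\ref{lem:ladder}, this succeeds with probability at least $\Pr[0\le s\le3]/4$.

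By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, $\OPT(T)$ is therefore at most $O(\log^2m)$ times the sum of the success probabilities of $O(\log m\,\log(mT))$ polynomial-time auctions. Run one of them, chosen uniformly at random.
\end{proof}

\subsection{Meeting Almost the Target}
A small shortfall removes all dependence on the size of the market.

\begin{theorem}\label{thm:slack}
For explicit distributions, $T>0$ and $\eps\in(0,1)$, there is an auction, running in time polynomial in the input size and $1/\eps$, with
\[
\Pr[\Rev\ge(1-\eps)T]\ \ge\ \frac{\OPT(T)}{O(\eps^{-1}\log(2/\eps))}.
\]
\end{theorem}
The auction is a single ladder auction. Its rungs form a geometric grid above a threshold of order $\eps T$, and are chosen greedily below it.

\subsection{Curation with Private Costs}
Financing a fixed program is a special case of curation. Conversely, curation reduces to financing with a polylogarithmic loss.

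\begin{theorem}\label{thm:curation}
Let $u$ be submodular and the distributions explicit. Suppose that costs, values and utilities are integers in $[0,H]$, where $H\ge2$, and that each support point of each $G_i$ has probability at least $1/H$. Then there is a polynomial-time feasible mechanism whose expected utility is within a factor $O(\log^3m\,\log^3(mnH))$ of that of every feasible mechanism.
\end{theorem}
Here the mechanism and the benchmark face the same budget constraint. By Proposition~\ref{prop:clock}, a mechanism that runs a clock auction or posts prices on the sponsors' side can lose a factor $e^{\Omega(m)}$, even with $n=1$ and $H=O(m)$.

\section{Conclusion}
Myerson's revenue bounds what a truthful designer can finance on average. With small sponsors, the $k$-price revenue plays the same role for what can be financed with probability $1/k$. The ladder auctions that attain it also approximate the optimal probability of meeting a target for general explicit distributions.

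We do not know whether a constant factor is achievable in polynomial time for the exact target. For small sponsors and targets between $R_k$ and $R_{k+1}$, Theorem~\ref{thm:law} places the optimal probability asymptotically between $1/(k+1)$ and $1/k$, and its exact value is open. Finally, our benchmarks do not include mechanisms that are truthful only in expectation, and we make no claim of resistance to collusion.

\appendix

\section{Remaining Proofs in Section~\ref{sec:small}}\label{apd:small}
\subsection{Proof of Theorem~\ref{thm:law}}
For (i), run Algorithm~\ref{alg:ladder} with ladders attaining $R_k$. The sum $\sum_j\fl{v_j}_{\Lambda_j}$ has mean $R_k$ and independent terms in $[0,\delta]$. The Chernoff bound and Lemma~\ref{lem:ladder} give the claim.

For (ii), let $S=\{\Rev\ge T\}$. The asserted bound is nonincreasing in $\alpha$, so we may assume $\alpha=\Pr[S]$. Take the prices $p_j$ of Lemma~\ref{lem:price}, and put $x_j(v)=\Pr[p_j\le v]$. Let $\pi_j(y)=\inf\{p\ge0:x_j(p)\ge y\}$ for $y\le1$, so that $\pi_j(y)=0$ for $y\le0$. Then $\pi_j(y)\le v$ if and only if $y\le x_j(v)$. Moreover, $p_j$ is independent of $v_j$ and is distributed as $\pi_j(y)$ for $y$ uniform on $(0,1]$. Define
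\[
h_j(v)=\pi_j\big(x_j(v)-\tfrac1k\big),\qquad
g_j(v)=k\int_{x_j(v)-1/k}^{x_j(v)}\pi_j(y)\,dy .
\]
We have $0\le h_j(v)\le g_j(v)\le v$. Write $\bar h=\sum_j\E h_j(v_j)$ and $\bar g=\sum_j\E g_j(v_j)$.

\emph{Step 1: $\bar g\le R_k$.} Draw $z$ uniformly from $(0,1/k]$, and consider the rungs $\pi_j(z+a/k)$ for $a=0,\dots,k-1$, with any infinite rung replaced by $2\delta$. They round $v\in[0,\delta]$ down to $\pi_j(y)$, where $y$ is the unique point of $z+\frac1k\mathbb{Z}$ in $(x_j(v)-1/k,\,x_j(v)]$. This point is uniform on that interval. Hence $g_j(v)$ is an average of $\fl{v}_\Lambda$ over ladders with at most $k$ rungs.

\emph{Step 2: payments above $h_j$.} Conditional on $v_j=v$,
\[
\E\big[(t_j-h_j(v))^+\big]\le\int_0^{x_j(v)}(\pi_j(y)-h_j(v))^+dy=\frac{g_j(v)-h_j(v)}k .
\]
Let $Y=\sum_jh_j(v_j)$. We use $\Rev\le Y+\sum_j(t_j-h_j(v_j))^+$, a splitting familiar from conditional value-at-risk~\cite{RU}. It gives
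\begin{equation}\label{eq:cvar}
\alpha T\le\E[\Rev\cdot\one_S]\le\alpha\,\E[Y\mid S]+(\bar g-\bar h)/k .
\end{equation}

\emph{Step 3: conditioning barely raises $Y$.} The terms of $Y$ are independent and lie in $[0,\delta]$. By Jensen's inequality,
\[
e^{\eps\E[Y\mid S]/\delta}\le\frac{\E\,e^{\eps Y/\delta}}\alpha\le\frac{e^{(e^\eps-1)\bar h/\delta}}\alpha .
\]
Since $e^\eps-1\le\eps+\eps^2$, we get $\E[Y\mid S]\le(1+\eps)\bar h+\frac\delta\eps\ln\frac1\alpha$. Substituting in~\eqref{eq:cvar},
\[
T\le\eps\bar h+\bar h+\frac{\bar g-\bar h}{k\alpha}+\frac\delta\eps\ln\frac1\alpha .
\]
The claim follows from $0\le\bar h\le\bar g\le R_k$. \qed

\subsection{Proof of Proposition~\ref{prop:clock}}
By Hoeffding's inequality, $\sum_jv_j\ge1.4m$ with probability at least $1-e^{-m/50}$. Lemma~\ref{lem:ladder} with the ladder $\{1,2\}$ gives the first claim.

In a clock auction, say that a sponsor is \emph{tested} when its price first exceeds $1$. Until then its answers do not depend on its value. An untested sponsor pays at most $1$. A tested sponsor pays at most $2$ if its value is $2$, and nothing otherwise. Reveal the values in the order of the tests. Then $\Rev-m$ is at most the final value of a martingale that starts at $0$ and makes at most $m$ steps of size $\pm1$. Azuma's inequality bounds $\Pr[\Rev\ge1.4m]$ by $e^{-(0.4m)^2/(2m)}=e^{-2m/25}$. \qed

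\section{Remaining Proofs in Section~\ref{sec:beyond}}\label{apd:beyond}
\subsection{Proof of Lemma~\ref{lem:upper}}
Fix an auction, and let $X_j^k=(t_j-\fl{v_j}_k)^+$. We first claim that
\begin{equation}\label{eq:greedy}
\E[\xi X_j^k]\le\E\big[\xi\,(\ell_j^k-\ell_j^{k+1})\big]
\end{equation}
for every weight $\xi\ge0$ that depends only on $v_{-j}$ and on the cell containing $v_j$.

To see this, condition on $v_{-j}$ and the coins, which fixes the price $p_j$ of Lemma~\ref{lem:price}. Consider one cell $C$, on which $\xi$ is now constant. If no support point of $C$ is at least $p_j$, then $X_j^k=0$ on $C$. Otherwise let $p$ be the smallest such point. On $C$ we have $X_j^k\le(p-\fl{v_j}_k)^+\one\{v_j\ge p\}$. The expectation of this bound over $C$ is at most that for the greedy rung of $C$, and for the greedy rung the expression is pointwise at most $\ell_j^k-\ell_j^{k+1}$. Summing over cells proves~\eqref{eq:greedy}.

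Partition the event $\{\Rev\ge T,\ 4w\le s<8w\}$ into events $S_q$, according to the smallest $q\in\{1,2,4,\dots,K\}$ with $\ell^q\le16w$. Such a $q$ exists because $\ell^K\le w$. It suffices to show
\begin{equation}\label{eq:Sq}
\Pr[S_q]\le12\ln(m+1)\Pr[E_{w,q}]/q .
\end{equation}
For $q=1$ this follows from $S_1\subseteq E_{w,1}$, so let $q\ge2$.

Let $I_j$ indicate that $v_j$ can be replaced by a support point in the same cell so that the new profile has $4w\le s<8w$ and $\ell^q\le16w$. Then $I_j=1$ on $S_q$. Such a replacement changes $s$ and $\ell^q$ by less than $w$, so $I_j=0$ outside $E_{w,q}$. For $0\le k<q/2$, define
\[
\xi_j^k=\frac{I_j}{w+\ell^k-\ell_j^k}.
\]
This weight is allowed in~\eqref{eq:greedy}. Since $0\le\ell_j^k\le\min\{w,\ell^k\}$,
\begin{equation}\label{eq:weights}
\frac{\one_{S_q}}{w+\ell^k}\ \le\ \xi_j^k\ \le\ \frac{2\cdot\one_{E_{w,q}}}{w+\ell^k}.
\end{equation}
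On $S_q$ we have $\ell^k\ge\ell^{q/2}>16w$, and hence
\[
\sum_jX_j^k\ \ge\ T-\sum_j\fl{v_j}_k\ =\ \ell^k-s\ >\ \ell^k-8w\ \ge\ \frac{w+\ell^k}3 .
\]
So $\one_{S_q}\le3\sum_j\xi_j^kX_j^k$. Taking expectations and applying~\eqref{eq:greedy} and~\eqref{eq:weights},
\[
\Pr[S_q]\le6\,\E\Big[\one_{E_{w,q}}\frac{\ell^k-\ell^{k+1}}{w+\ell^k}\Big]
\le6\,\E\Big[\one_{E_{w,q}}\ln\frac{w+\ell^k}{w+\ell^{k+1}}\Big].
\]
Sum this over the $q/2$ values of $k$. The logarithms telescope to at most $\ln(1+\ell^0/w)\le\ln(m+1)$, which gives~\eqref{eq:Sq}. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}
Refine $\Lambda_j^q$ as follows. Above each rung $r$, add the rungs $r+\frac wm(9/8)^a$ for all integers $a\ge0$ with $(9/8)^a\le m$. Let $J=O(\log m)$ be the number of such $a$. Write $d_j$ for $v_j$ rounded down to the refined ladder.

If $\ell_j^q\ge w/m$, one of the added offsets lies in $(\frac89\ell_j^q,\ell_j^q]$, because $\ell_j^q<w$. In all cases, therefore, $v_j-d_j\le\ell_j^q/9+w/m$. On $E_{w,q}$ the total loss is at most $17w/9+w<3w\le s$, so
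\[
T\le\sum_jd_j\le T+9w .
\]
Let $j$'s window consist of the refined rungs $r$ with $T\le r+\sum_{j'\ne j}d_{j'}\le T+9w$. It depends only on $v_{-j}$, and on $E_{w,q}$ it contains $j$'s own rung.

The rungs in a window come from rungs of $\Lambda_j^q$ in an interval of length $10w$, which meets at most $11$ cells. Each cell has at most $2q+1$ rungs of $\Lambda_j^q$. So a window has at most $11(2q+1)(J+1)=O(q\log m)$ levels, and Lemma~\ref{lem:ladder} gives the success probability. There are no more cells than support points, and $q<2m$, so the construction takes polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:slack}}
Scale so that $T=1$. For $\eps\le1/4$ we show how to raise $1-4\eps$, which suffices after rescaling $\eps$.

\paragraph{The ladders}
In this proof, $\Lambda_j^0$ consists of the numbers $\eps(1+\eps)^a\le1$ for integers $a\ge0$. Let $k_0=O(\eps^{-1}\log(1/\eps))$ be its size. Obtain $\Lambda_j^{k+1}$ by adding a support point $p<\eps$, if one exists, that maximizes
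\[
\E\big[(p-\fl{v_j}_k)^+\one\{p\le v_j<\eps\}\big].
\]
Call the maximum $\gamma_j^k$, with $\gamma_j^k=0$ if there is no such point. Put
\[
D_k=\sum_j\fl{v_j}_k,\qquad\Gamma_k=\sum_j\gamma_j^k,\qquad A_k=\E[D_k-D_0]=\sum_{k'<k}\Gamma_{k'} .
\]
The sequence $\Gamma_k$ is nonincreasing, so $k\Gamma_k\le A_k$. It vanishes once $k$ reaches the largest support size. Let $k_i=2^ik_0$, and let $I$ be the first $i\ge0$ with $A_{k_i}\ge2$ or $\Gamma_{k_i}=0$. Define
\[
\Phi=\max_{0\le i\le I}\frac{\Pr[D_{k_i}\ge1-3\eps]}{2k_i}.
\]

\paragraph{The auction}
Round each term of $D_{k_i}$ down to a multiple of $\eps/m$. The resulting sum $\tilde D_i$ lies in $[D_{k_i}-\eps,D_{k_i}]$, and its distribution can be computed in polynomial time by convolution. Choose $i\le I$ maximizing $\Pr[\tilde D_i\ge1-4\eps]/(2k_i)$, and run Algorithm~\ref{alg:ladder} on the ladders $\Lambda_j^{k_i}$. These have at most $2k_i$ rungs, so the auction raises $1-4\eps$ with probability at least $\Phi$.

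\paragraph{The upper bound}
Fix any auction. Let $S=\{\Rev\ge1\}$, $\cG_k=\{D_k\ge1-2\eps\}$, and $X_j^k=(t_j-\fl{v_j}_k)^+\one\{v_j<\eps\}$. As in the proof of~\eqref{eq:greedy}, $\E[X_j^k\mid v_{-j}]\le\gamma_j^k$. If $v_j\ge\eps$, then $\min\{t_j,1\}\le(1+\eps)\fl{v_j}_k$. So on $S$,
\[
1\le\sum_j\min\{t_j,1\}\le(1+\eps)D_k+\sum_jX_j^k .
\]
Hence $\sum_jX_j^k\ge\eps$ on $S\setminus\cG_k$, and
\begin{equation}\label{eq:last}
\Pr[S\setminus\cG_k]\le\Gamma_k/\eps .
\end{equation}
If $X_j^k>0$ and $\cG_{2k}$ holds, then $v_j<\eps$, and so $D_{2k}-\fl{v_j}_{2k}\ge1-3\eps$. This last event is determined by $v_{-j}$ and has probability at most $\Pr[D_{2k}\ge1-3\eps]$. For $i<I$ it follows that
\[
\Pr[(S\cap\cG_{k_{i+1}})\setminus\cG_{k_i}]
\le\frac1\eps\sum_j\E\big[X_j^{k_i}\one_{\cG_{k_{i+1}}}\big]
\le\frac{\Gamma_{k_i}}\eps\cdot4k_i\Phi .
\]
We have $k_0\Gamma_{k_0}\le A_{k_0}$, and $k_i\Gamma_{k_i}\le2(A_{k_i}-A_{k_{i-1}})$ for $i\ge1$. Since $A_{k_i}<2$ for $i<I$, this gives $\sum_{i<I}k_i\Gamma_{k_i}\le4$. Also $\Pr[\cG_{k_0}]\le2k_0\Phi$. Thus
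\[
\Pr[S]\le2k_0\Phi+16\Phi/\eps+\Pr[S\setminus\cG_{k_I}].
\]
If $\Gamma_{k_I}=0$, the last term vanishes by~\eqref{eq:last}. Otherwise $A_{k_I}\ge2$. The sum $D_{k_I}-D_0$ has independent terms in $[0,\eps]$, so its variance is at most $\eps A_{k_I}$. By Chebyshev's inequality it is below $1$ with probability at most $4\eps/A_{k_I}\le1/2$. Hence $\Phi\ge1/(4k_I)$. If $I=0$, then $\Pr[S]\le1\le4k_0\Phi$. If $I\ge1$, then $k_I\Gamma_{k_I}\le2k_{I-1}\Gamma_{k_{I-1}}\le2A_{k_{I-1}}<4$, and~\eqref{eq:last} bounds the last term by $4/(\eps k_I)\le16\Phi/\eps$.

In every case $\Pr[S]\le(4k_0+32/\eps)\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:curation}}
Let $f(P)=u(P,\emptyset)-u(\emptyset,\emptyset)$. Then $f$ is monotone and submodular, $f(\emptyset)=0$, and
\begin{equation}\label{eq:split}
f(P)\le u(P,Q)\le u(\emptyset,\cM)+f(P).
\end{equation}
Write $c(P)=\sum_{i\in P}c_i$ and $W(\beta,c)=\max\{f(P):c(P)\le\beta\}$. We use the following result.

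\begin{theorem}[Chen, Gravin and Lu~\cite{CGL}]\label{thm:cgl}
For monotone submodular $f$ with $f(\emptyset)=0$ and a budget $\beta$, there is a polynomial-time distribution over deterministic DSIC, IR procurement mechanisms that never pays more than $\beta$ and has expected value at least $W(\beta,c)/8$ at every $c$.
\end{theorem}
For $\beta=0$, simply offer everyone the price $0$.

Let $\rho=O(\log^3m\,\log(mnH))$, with $\rho\ge1$, bound the ratio of Theorem~\ref{thm:exact} for all targets up to $nH$. To \emph{seek} a target means to run that auction. The target $0$ is always met.

\paragraph{The mechanism}
Group the plus agents into classes $\cN_a=\{i:2^a\le f(\{i\})<2^{a+1}\}$ for integers $0\le a\le\log_2H$. For integers $0\le b\le\lceil\log_2H\rceil$, let $\tau_i^b$ be the smallest support point with $G_i(\tau_i^b)\ge2^{-b}$. Let $z_i$ be the lowest bid among the other members of $i$'s class, or $\infty$ if there are none. Run one of the following $O(\log^2(nH))$ components, chosen uniformly.
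\begin{itemize}
\item Select nobody on either side.
\item For a budget $\beta\in\{0,1,2,4,\dots\}$ with $\beta\le nH$: seek $\beta$, and on success run Theorem~\ref{thm:cgl} with budget $\beta$.
\item For a pair $(a,b)$ with $\cN_a\ne\emptyset$: let $i$ be the lowest bidder in $\cN_a$, with ties broken by index, and let $\tau=\min\{\tau_i^b,z_i\}$. If $c_i\le\tau$, seek $\tau$, and on success hire $i$ at price $\tau$.
\end{itemize}
The third kind is a procurement version of Ronen's lookahead auction~\cite{Ron}.

Each component is feasible. The auction faced by the sponsors is determined by the plus agents' bids, and money is spent only after it is raised. In the second kind, the budget and the success event do not depend on the plus agents' bids. In the third kind, neither $\tau$ nor the success of seeking $\tau$ depends on $i$'s bid, and $i$ is paid its threshold.

\paragraph{Comparison with a benchmark}
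Fix any feasible mechanism, and let $P$ be the set it hires. For fixed $c$, its sponsors' side is an auction, so
\begin{equation}\label{eq:tail}
\Pr[\Rev\ge x\mid c]\le\OPT(x)\qquad\text{for all }x\ge0.
\end{equation}
By IR and BB, $c(P)\le\Rev$. If $P\ne\emptyset$, let $i^*$ be its most expensive member, so that $f(P)\le f(P\setminus\{i^*\})+f(\{i^*\})$. Read both terms as $0$ when $P=\emptyset$.

\emph{The first term.} If $c(P)=0$, it is at most $W(0,c)$. Otherwise choose a power of two $\beta$ with $\beta\le c(P)<2\beta$. Each member of $P\setminus\{i^*\}$ costs less than $\beta$. Starting from singletons, merge two parts whenever their joint cost is at most $\beta$. At most three parts remain, since four would cost more than $2\beta$. So $f(P\setminus\{i^*\})\le3W(\beta,c)$ and $\Rev\ge\beta$. By~\eqref{eq:tail},
\[
\E f(P\setminus\{i^*\})\le3\sum_\beta\OPT(\beta)\,\E W(\beta,c).
\]
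Since $v$ and $c$ are independent, component $\beta$ has expected utility at least $\OPT(\beta)\,\E W(\beta,c)/(8\rho)$.

\emph{The second term.} We have $\E f(\{i^*\})\le\sum_a2^{a+1}\Pr[P\cap\cN_a\ne\emptyset]$. Let $\sigma_{a,b}$ be the probability that component $(a,b)$ hires someone. That component has expected utility at least $2^a\sigma_{a,b}$. We claim that
\begin{equation}\label{eq:class}
\Pr[P\cap\cN_a\ne\emptyset]\le3\rho\sum_b\sigma_{a,b}.
\end{equation}
Let $z$ be the second-lowest cost in $\cN_a$, or $\infty$ if the class is a singleton. By~\eqref{eq:tail}, $\Pr[\Rev\ge z]\le\E\,\OPT(z)$, where $\OPT(\infty)=0$. This is at most $\rho\sigma_{a,0}$, because component $(a,0)$ always has $c_i\le\tau\le z$.

If instead $\Rev<z$ and some $i\in\cN_a$ is hired, then $i$ is the cheapest member of the class and is paid less than $z=z_i$. To bound this event, fix $i$ and $c_{-i}$. Consider the profile in which $i$ reports its lowest support point. Let $Y$ be its payment there if it is hired, and $Y=-1$ otherwise. Then $Y$ is independent of $c_i$, and $\Pr[Y\ge x]\le\OPT(x)$ for $x\ge0$ by~\eqref{eq:tail}. By DSIC, an agent hired at cost $c_i$ is also hired at its lowest cost, for the same payment. So the event implies $c_i\le Y<z_i$, and has conditional probability at most $\E[G_i(Y)\one\{Y<z_i\}]$.

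When $G_i(Y)>0$ we have $G_i(Y)\ge1/H$. The smallest $b\ge0$ with $2^{-b}\le G_i(Y)$ is then in range, and satisfies $\tau_i^b\le Y$ and $G_i(Y)\le2G_i(\tau_i^b)$. Therefore
\[
\E[G_i(Y)\one\{Y<z_i\}]\le2\sum_bG_i(\tau_i^b)\,\OPT(\tau_i^b)\,\one\{\tau_i^b<z_i\}.
\]
Given $c_{-i}$, component $(a,b)$ hires $i$ with probability at least $1/\rho$ times the $b$-th summand. Averaging over $c_{-i}$ and summing over $i$ bounds this case by $2\rho\sum_b\sigma_{a,b}$. This proves~\eqref{eq:class}.

The first component has utility $u(\emptyset,\cM)$. By~\eqref{eq:split}, the benchmark's expected utility is at most $24\rho$ times the sum of the components' expected utilities. There are $O(\log^2(nH))$ components, and the theorem follows. \qed

\section{Prior-free Mechanisms}\label{apd:free}
Let $B=\sum_jv_j>0$. Call a profile \emph{$M$-balanced} if $v_j\le MB/m$ for all $j$. For additive utility, \cite{HLMS} obtain a prior-free ratio of order $M$ against the first-best, in large markets where the values are $M$-balanced and the costs are correspondingly small. They ask about submodular utility and weaker assumptions.

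We put no restriction on costs, and allow $M$ up to $m/2$, which only says that no sponsor holds more than half of the total value. We compare with a first-best whose budget is slightly reduced:
\[
\mathrm{FB}_\eps(c,v)=\max\Big\{u(P,Q):\ c(P)\le(1-\eps)\sum_{j\notin Q}v_j\Big\}.
\]

\begin{theorem}
Let $\eps\in(0,1/16]$ and $2\le M\le m/2$ be given. For submodular $u$, there is a prior-free feasible mechanism with expected utility at least $\mathrm{FB}_\eps(c,v)/O(\eps^{-1}\log M)$ for all costs $c$ and all $M$-balanced $v$. If $m$ is sufficiently large in terms of $M$ and $\eps$, every feasible mechanism has worst-case ratio $\Omega(\eps^{-1}\log M)$, even with one plus agent and additive utility.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We first agree on a scale by random rounding, as in the consensus technique of~\cite{GH}. Draw $e\in\{0,1\}$ uniformly. Let $\sigma_j$ be the largest number of the form $2^e4^a$, with $a\in\mathbb{Z}$, that is at most $\sum_{j'\ne j}v_{j'}$. If this sum is zero, exclude $j$. On a balanced profile all these sums lie in $[B/2,B]$. The interval $(B/2,B]$ contains exactly one power of two. So with probability at least $1/2$, all $\sigma_j$ equal a common $\sigma\in(B/4,B]$.

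Let $\Lambda(\sigma)$ consist of the multiples of $\eps\sigma/(2m)$ in $[0,\sigma/m]$, together with the numbers $(\sigma/m)(1+\eps/2)^a\le4M\sigma/m$ for integers $a\ge0$. Its size $k=O(\eps^{-1}\log M)$ does not depend on $\sigma$. Using one common $\omega$, offer sponsor $j$ the price that Algorithm~\ref{alg:ladder} would offer if every ladder were $\Lambda(\sigma_j)$. This price does not depend on $v_j$.

When the scales agree as above, every value is below $4M\sigma/m$. Rounding then loses at most $\eps\sigma/(2m)+\eps v_j/2$ on sponsor $j$, and at most $\eps B$ in total. By Lemma~\ref{lem:ladder}, the revenue is at least $(1-\eps)B$ with probability at least $1/(2k)$.

With probability $1/2$, run this auction and then Theorem~\ref{thm:cgl} with the revenue as budget. Otherwise select nobody. This mechanism is feasible, since the budget does not depend on the plus agents' bids. Its expected utility is at least
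\[
\tfrac12u(\emptyset,\cM)+\frac{W((1-\eps)B,c)}{32k}.
\]
By~\eqref{eq:split}, this is at least $\mathrm{FB}_\eps(c,v)/(32k)$.

\emph{Lower bound.} Let $\eta=16\eps\le1$ and $d=\lfloor\log_{1+\eta}M\rfloor+1\ge2$. Draw the values independently from $\{(1+\eta)^a:0\le a<d\}$, with probabilities inversely proportional to the values. They lie in $[1,M]$, so every profile is $M$-balanced. Each support point contributes $\mu/d$ to the mean $\mu$.

Let $k=\lfloor d/2\rfloor=\Omega(\eps^{-1}\log M)$. An optimal ladder with at most $k$ rungs can be taken inside the support. At least $d/2$ support points are then not rungs, and each of them loses at least a fraction $\eta/(1+\eta)\ge8\eps$ of its value. Hence $R_k\le(1-4\eps)\mu m$.

Take one plus agent of cost $T=(1-2\eps)\mu m$, and let $u$ indicate that this agent is hired. By the law of large numbers, $\mathrm{FB}_\eps=1$ with probability tending to $1$. For large $m$ we have $T>(1+\eps)R_k+(M/\eps)\ln k$. Theorem~\ref{thm:law}(ii), with $\delta=M$ and $\alpha=1/k$, shows that every feasible mechanism hires the agent with probability less than $1/k$. Its worst-case ratio is therefore at least $(1-o(1))k$.
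\end{proof}

\end{document}
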